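# Robust Metric Learning Beats the Ellipsoid Bound by a Superpolylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust semi-supervised metric learning maximizes a ratio of $\ell_{2,q}$-norm distances, $0<q<2$, over $p\times r$ matrices with orthonormal columns. The usual algorithms are guaranteed to reach at best a stationary point. We prove a global guarantee for every fixed $q$, every rank $r$, and every data set on which the denominator cannot vanish. For large $p$, a randomized polynomial-time algorithm approximates the optimum within

$$p^{1-q/2}\big/(\log p)^{c\log\log p},$$

where $c>0$ depends only on $q$. Approximating the denominator by a quadratic form can cost a factor $p^{1-q/2}$, and the algorithm beats this by more than any power of $\log p$. For small fixed $\varepsilon>0$, an extra factor $2^{p^\varepsilon}$ in time improves the guarantee to $p^{1-q/2-c\varepsilon\log(1/\varepsilon)}$. The case $q=r=1$ is the containment problem for two explicitly given zonotopes, where the best factor in the literature is $O(\sqrt{p/\log p})$. The results extend to the 2D and kernel objectives. We do not lower the exponent $1-q/2$ in polynomial time.

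## 1 Introduction

Semi-supervised metric learning looks for a projection under which must-linked points are close and cannot-linked points are far apart (Xing et al., 2003; Xiang et al., 2008). With squared distances this is a trace ratio problem, which can be solved globally (Ngo et al., 2012). Squared distances are sensitive to wrong links, so several works replace them with lower powers (Wang et al., 2014; Liu et al., 2019). Anonymous (n.d.) proposes the general $\ell_{2,q}$ ratio with $0<q<2$ and also studies 2D and kernel formulations. That paper proves superlinear convergence to the optimum for $q=2$. For $q<2$ its guarantees concern monotonicity and stationarity.

This paper asks how close an efficient algorithm can get to the best robust metric in high dimension. The natural benchmark is $p^{1-q/2}$, the cost of approximating the denominator by an ellipsoid (Lewis, 1978). For $q=r=1$, Eisenbrand et al. (2026) improve $\sqrt p$ to $O(\sqrt{p/\log p})$. Their factor is optimal when the denominator is available only through an oracle. They also report that it is the best known factor for explicit data.

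We go past it by using the structure of hard instances. When the ellipsoid bound is nearly tight, some good direction has its must-link distances concentrated on few links and its cannot-link distances spread over many. We construct a short list of test vectors, one of which must correlate with such a direction. Each test gives a convex program, and a signed sum of the solutions gives the metric.

Section 2 states the objective, reviews earlier work and collects tools. Section 3 develops the algorithm. Sections 4 and 5 treat the 2D and kernel objectives, and Section 6 proves the approximation guarantee. For fixed $0<q<2$, a nonvanishing denominator and large dimension, our contributions are:

- A randomized polynomial-time approximation within $p^{1-q/2}/(\log p)^{c\log\log p}$, for every rank and with no distributional assumption.
- A trade-off with running time that lowers the exponent by $c\varepsilon\log(1/\varepsilon)$ at an extra cost of $2^{p^\varepsilon}$, for small fixed $\varepsilon$.
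- A superpolylogarithmic separation between explicit zonotope containment and its oracle version.

## 2 Related Work

### 2.1 Metric Learning

Let $a_1,\dots,a_s\in\mathbb R^p$ be the differences of the must-linked pairs, and let $b_1,\dots,b_d$ be those of the cannot-linked pairs. They form the rows of matrices $A$ and $B\ne0$. For any matrix or vector $W$ with $p$ rows, put

$$f(W)=\sum_j\|W^Tb_j\|_2^q,\qquad g(W)=\sum_i\|W^Ta_i\|_2^q .$$

A *frame* is a matrix with orthonormal columns, and $St(p,r)$ is the set of $p\times r$ frames. The objective is

$$\lambda^*=\max_{W\in St(p,r)}\frac{f(W)}{g(W)}. \tag{1}$$

Like Anonymous (n.d.), we assume throughout that $g>0$ on $St(p,r)$. An *$\alpha$-approximation* is a $W\in St(p,r)$ with ratio at least $\lambda^*/\alpha$.

The standard method repeatedly maximizes $f-\lambda g$ and updates $\lambda$. It reaches the optimum if each subproblem is solved globally (Nie et al., 2019). For $q<2$, however, the subproblem is no longer an eigenvalue problem.

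A quadratic surrogate for $g$ can be far off. Suppose $A=I$ and a quadratic form $P$ satisfies $P^{q/2}\le g\le\alpha P^{q/2}$ on vectors. Then $P(e_i)\le1$, so some sign vector $w$ has $P(w)\le p$, while $g(w)=p$. Hence $\alpha\ge p^{1-q/2}$.

### 2.2 Connection with Zonotope Containment

For $q=r=1$, the functions $g$ and $f$ are the support functions of the zonotopes $\mathcal Z_A=\sum_i[-a_i,a_i]$ and $\mathcal Z_B=\sum_j[-b_j,b_j]$. Therefore

$$\lambda^*=\min\{\lambda\ge 0:\mathcal Z_B\subseteq\lambda\mathcal Z_A\}.$$

Eisenbrand et al. (2026) approximate this value within $O(\sqrt{p/\log p})$. That matches the lower bound of Khot & Naor (2008) for an outer body given by a membership oracle. Their sampling bound also gives $O(\sqrt{p/t})$ with $e^{O(t)}$ samples. We use the generators of both zonotopes, so the oracle lower bound does not apply.

Constant factors are unlikely. Bhattiprolu (2026) proves almost polynomial hardness for the $\ell_2/\ell_1$ ratio over a subspace, unless NP has randomized quasipolynomial algorithms. By Lemma 2.2 below, that problem is a special case of (1) up to a constant factor. In a different range of exponents, Hopkins & Tiegel (2026) obtain polynomial improvements for $2\to q$ norms with $q>2$.

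### 2.3 An Optimization Framework

We fix a rational $q\in(0,2)$ and write

$$\gamma=1-\frac q2,\qquad \bar q=\max\{q,1\},\qquad \mu=\frac1{\bar q}-\frac12,\qquad \kappa=q\mu=\min\Big\{\frac q2,\gamma\Big\}.$$

Both $\mu$ and $\kappa$ lie in $(0,1/2]$. The letters $c,C$ denote positive constants that depend only on $q$ and may change between occurrences. For a vector $y$ and an index set $Z$, the vector $y_Z$ agrees with $y$ on $Z$ and is zero elsewhere.

Inputs are rational. As is customary, we treat eigenvalue decompositions and explicit convex programs as exact polynomial-time operations. The convex programs are needed only to constant relative accuracy.

**Lemma 2.1.** *Let $A$ have at most $n$ rows, and let $x\in\mathbb R^n$.*

*(a) If $UU^T\preceq VV^T$ then $g(U)\le g(V)$. For all $U,V$, we have $g([U,V])\le g(U)+g(V)$.*

*(b) $\|AU\|_F^q\le g(U)\le n^\gamma\|AU\|_F^q$.*

*(c) $\|x\|_2\le\|x\|_{\bar q}\le\|x\|_q$ and $\|x\|_q^q\le n^{\gamma-\kappa}\|x\|_{\bar q}^q$.*

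*(d) If $\|x\|_{\bar q}\le1$ and $S$ indexes the $k$ entries of largest magnitude, then $\|x_S\|_1\le\sqrt k$ and $\|x_{S^c}\|_2\le k^{-\mu}$.*

*Parts (a) and (b) hold likewise for $f$ and $B$.*

*Proof.* Parts (a)–(c) follow from Hölder's inequality and from the monotonicity and subadditivity of powers with exponent at most one. Note that $\gamma-\kappa=1-q/\bar q$. In (d), the first bound is Cauchy–Schwarz. Entries outside $S$ have magnitude at most $k^{-1/\bar q}$, so $\|x_{S^c}\|_2^2\le k^{-(2-\bar q)/\bar q}=k^{-2\mu}$. □

**Lemma 2.2.** *Let $z_1,\dots,z_N$ be vectors, let $v=\sum_a\|z_a\|_2^2$, and let $\epsilon_a$ be four-wise independent uniform signs. Then*

$$\tfrac13v^{q/2}\le\mathbb E\Big\|\sum_a\epsilon_az_a\Big\|_2^q\le v^{q/2}.$$

*Proof.* Let $Y$ denote the norm. Then $\mathbb EY^2=v$ and

$$\mathbb EY^4=v^2+2\sum_{a\ne b}\langle z_a,z_b\rangle^2\le3v^2.$$

The upper bound is Jensen's inequality. The lower bound follows from Hölder's inequality in the form $\mathbb EY^2\le(\mathbb EY^q)^{2/(4-q)}(\mathbb EY^4)^{(2-q)/(4-q)}$. □

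Such signs have an explicit sample space of size $O(N^2)$ (Alon et al., 1986). Below, "all sign patterns" means all points of this space. Our only use of randomness is the following known result.

**Theorem 2.3** (Cohen & Peng, 2015, for $q\ge1$; Musco et al., 2022, for $0<q<2$). *Given a matrix $A$ with $p\ge2$ columns, a randomized polynomial-time algorithm returns a matrix $A'$ such that, with probability at least $0.99$, it has at most $Cp(\log p)^C$ rows and*

$$\tfrac12\|Aw\|_q^q\le\|A'w\|_q^q\le2\|Aw\|_q^q\qquad\text{for all }w.$$

Take $w=Wz$ and average over a standard Gaussian vector $z$. This shows that $A'$ preserves $g(W)$ within a factor of two for every matrix $W$.

## 3 Robust Metric Learning

### 3.1 Problem Formulation

In this section $A$ and $B$ have at most $n$ rows each, and we pad $A$ with zeros to exactly $n$ rows. Let $W^*$ be optimal in (1). We scale $A$ so that

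$$\tfrac14\le g(W^*)\le1. \tag{2}$$

To achieve (2), we try every scaling by a power of two in the possible range and keep the best output. Let $\tau>0$ be the sum of the $r$ smallest eigenvalues of $A^TA$. Lemma 2.1(b) gives $\tau^{q/2}\le g(W^*)\le n^\gamma\|A\|_F^q$, so there are polynomially many trials. We analyze a trial in which (2) holds.

Define the symmetric convex set

$$\mathcal C=\{w:\ \|w\|_2\le1,\ \|Aw\|_{\bar q}\le1\}.$$

By (2) and Lemma 2.1, it contains every unit vector in the range of $W^*$.

**Lemma 3.1.** *For every integer $h\ge1$, the range of $W^*$ has an orthonormal basis $[W_1,W_2]$ such that $W_1$ has $\min\{h,r\}$ columns and $\|AW_2\|_F\le h^{-\mu}$.*

*Proof.* If $h\ge r$, take $W_2$ empty. Otherwise, the vector of row norms of $AW^*$ has $\ell_{\bar q}$-norm at most one. Let $S$ index its $h$ largest entries. Choose $r-h$ orthonormal vectors in the range of $W^*$ that are orthogonal to all $a_i$ with $i\in S$. They form $W_2$, and Lemma 2.1(d) gives the bound. □

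### 3.2 Algorithm to Complete a Frame

We will find good directions one at a time and must then extend them to rank $r$. For this we need a frame with a small denominator. Put

$$\theta=n^{-\kappa\mu^2/4}.$$

The next proof solves one convex program per coordinate. This idea comes from work on sparse vectors in subspaces (Spielman et al., 2012; Demanet & Hand, 2014).

**Lemma 3.2.** *In polynomial time one can compute $W_0\in St(p,r)$ with $g_0:=g(W_0)\le Cn^\gamma\theta^q$.*

*Proof.* Let $\delta=n^{-\mu^2/2}$ and $h_0=\lceil\delta^{-q/2}\rceil$, so that $\theta=\delta^{\kappa/2}$. Start with the frame $U$ of eigenvectors for the $r-\min\{h_0,r\}$ smallest eigenvalues of $A^TA$. It minimizes $\|AU\|_F$ among frames of its size. Lemmas 3.1 and 2.1(b) therefore give

$$g(U)\le n^\gamma h_0^{-\kappa}\le n^\gamma\theta^q.$$

We add the remaining columns one at a time, each with $g(v)\le Cn^\gamma\delta^q$. Let $E$ be the orthogonal complement of the current columns. If $E$ contains a unit vector $v$ with $\|Av\|_2\le\delta$, we add it.

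Otherwise $A|_E$ has a left inverse $R:\mathbb R^n\to E$ with $\|R\|_{op}\le1/\delta$. There are fewer than $r$ current columns, so $E$ contains a unit vector $w^*$ from the range of $W^*$. Apply Lemma 2.1(d) to $x=Aw^*$ with $\ell=\lceil(2/\delta)^{1/\mu}\rceil$ entries. This gives

$$1=\langle Rx,w^*\rangle\le\sqrt\ell\,\max_i|\langle Re_i,w^*\rangle|+\tfrac12 .$$

Maximize $\langle Re_i,w\rangle$ over $i$ and $w\in\mathcal C\cap E$. The value is at least $1/(2\sqrt\ell)$, so the maximizer satisfies

$$\frac1{\|w\|_2}\le\frac{2\sqrt\ell}{\delta}\le C\delta^{-1/\mu}=Cn^{\mu/2}.$$

We add $v=w/\|w\|_2$. Lemma 2.1(c) gives $g(v)\le Cn^{\gamma-\kappa/2}\le Cn^\gamma\delta^q$.

The added columns contribute at most $Cn^\gamma h_0\delta^q\le Cn^\gamma\theta^q$ in total. □

Let $U$ be a frame with $h\le r$ columns. To *submit* $U$, we append $r-h$ orthonormal vectors from the range of $W_0$ that are orthogonal to $U$, and record the resulting point of $St(p,r)$. We submit a nonzero vector by first normalizing it.

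The algorithm returns the best recorded point. Call its ratio $\hat\lambda$. By Lemma 2.1(a), every submitted frame $U$ and every submitted vector $w$ satisfy

$$f(U)\le\hat\lambda\,\big(g(U)+g_0\big),\qquad f(w)\le\hat\lambda\,\big(g(w)+g_0\|w\|_2^q\big). \tag{3}$$

The second inequality also holds for $w=0$.

### 3.3 Algorithm to Reach the Ellipsoid Bound

The next step adapts two classical ideas. The weights come from Grothendieck–Maurey factorization, computed by semidefinite programming (Maurey, 1974; Nesterov, 1998). The rounding groups eigenvectors as in Varadarajan et al. (2007) and Deshpande et al. (2011).

**Lemma 3.3.** *In polynomial time one can submit a list of candidates and replace $B$ by a matrix with at most $2n$ rows, changing $f$ only by a global positive factor, so that afterwards $\hat\lambda\ge c$ and*

$$\|BU\|_F\le\max\{\|AU\|_F,\ \theta\|U\|_{op}\} \tag{4}$$

*for every matrix $U$ with at most $r$ columns.*

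*Proof.* Delete the zero rows of $B$. Let $X$ maximize the concave function $\phi(X)=\sum_j(b_j^TXb_j)^{q/2}$ over

$$\mathcal X=\{X:\ 0\preceq X\preceq I,\ \operatorname{tr}X\le r,\ \operatorname{tr}(AXA^T)\le\theta^2\}.$$

Scale $B$ so that $\phi(X)=n^\gamma\theta^q$.

*Rounding.* Let $X=\sum_i\eta_iv_iv_i^T$ be an eigenvalue decomposition. Scan the indices, closing a group whenever its eigenvalues sum to at least one. There are at most $r$ closed groups, each with sum in $[1,2)$. The leftover group has sum less than one.

For each sign pattern, form the vector $\sum_i\epsilon_i\sqrt{\eta_i}\,v_i$ of each group. Let $Y$ collect the vectors of the closed groups, and let $y$ be the leftover vector. Normalizing the columns of $Y$ gives a frame $U$ with $UU^T\preceq YY^T\preceq2UU^T$. Submit $U$ and $y$. By (3),

$$f([Y,y])\le 2f(U)+f(y)\le3\hat\lambda\,\big(g([Y,y])+g_0\big).$$

Lemma 2.2 and Hölder's inequality give

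$$\mathbb Ef([Y,y])\ge\tfrac13\phi(X),\qquad \mathbb Eg([Y,y])\le\sum_i(a_i^TXa_i)^{q/2}\le n^\gamma\theta^q.$$

Together with Lemma 3.2, these imply $\hat\lambda\ge c$.

*Reweighting.* Every $t_j=b_j^TXb_j$ is positive. Otherwise, a step of length $\eta$ toward a positive definite point of $\mathcal X$ would gain order $\eta^{q/2}$ and lose only $O(\eta)$. First-order optimality therefore gives

$$\sum_jt_j^{q/2-1}\,b_j^TX'b_j\le\phi(X)\qquad\text{for all }X'\in\mathcal X.$$

In terms of the probability vector $\nu_j=t_j^{q/2}/\phi(X)$, this reads

$$\sum_j(n\nu_j)^{1-2/q}\,b_j^TX'b_j\le n^{1-2/q}\phi(X)^{2/q}=\theta^2. \tag{5}$$

Replace $b_j$ by $m_j=\lceil n\nu_j\rceil$ copies of $m_j^{-1/q}b_j$. This preserves $f$ and creates at most $2n$ rows. Since $1-2/q<0$, inequality (5) gives $\operatorname{tr}(BX'B^T)\le\theta^2$ on $\mathcal X$ for the new $B$.

Finally, let $U\neq0$ and let $m$ be the right side of (4). Then $X'=\theta^2UU^T/m^2$ lies in $\mathcal X$, which proves (4). □

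With inexact solvers, one obtains $\nu$ by minimizing the maximum over $X'$ of the left side of (5). This is a convex program, and an approximate solution changes only the constants.

From now on $B$ is the matrix given by Lemma 3.3. By (2), (4) and Lemma 2.1(b),

$$\lambda^*\le4f(W^*)\le8n^\gamma,\qquad\text{and}\qquad\|Bw\|_2\le1\ \text{ for all }w\in\mathcal C. \tag{6}$$

So we already have a $Cn^\gamma$-approximation.

Let $G$ be $A$ stacked on top of $\theta I$. By (4), $\|Bw\|_2\le\|Gw\|_2$ for all $w$. Writing $BG^+=[T,T']$, where $G^+$ is the pseudoinverse, we obtain

$$B=TA+\theta T',\qquad \|T\|_{op}\le1,\quad\|T'\|_{op}\le1. \tag{7}$$

### 3.4 Algorithm to Construct Test Vectors

Suppose $Aw$ is nearly supported on a small set $S$. By (7), $Bw$ is then nearly a combination of the columns $T_i$ with $i\in S$, so it correlates with one of them. To show that $Bw$ is spread out, we need correlation with a vector whose entries are all small.

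Truncating each column separately does not work, because the large entries of one column can cancel the correlation with the small entries of another. All columns in $S$ must be set to zero on the *same* rows. That set of rows depends on all of $S$, which is too expensive to guess.

The next lemma is the main step. It enlarges the set of rows until each column sees only a few pieces of it. Its hierarchy of fewer and fewer centers is inspired by the superclustering of Elkin & Peleg (2004).

**Lemma 3.4.** *Let $T$ have $n$ columns and $\|T\|_{op}\le1$. Let $\beta\ge2$ and $J\ge1$ be integers, let $L\ge2$, and put $k=\beta^J$ and $L_t=L^{8^t}$. In time $L_J^\beta$ times a polynomial, one can list a family $\mathcal F$ of at most $nL_J^\beta$ vectors with the following properties.*

*(a) Every $\sigma\in\mathcal F$ has $\|\sigma\|_2\le1$ and $\|\sigma\|_\infty\le L^{-1/2}$.*

*(b) For every set $S$ of at most $k$ columns, there are a set $Z$ of at most $kL_J$ rows and vectors $\sigma_i\in\mathcal F$ such that*

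$$\|\sigma_i-(T_i)_{Z^c}\|_2^2\le2k/L\qquad\text{for all }i\in S.$$

*Proof.* We index rows by $\omega$ and columns by $i,j$. Every row and every column of $T$ has Euclidean norm at most one.

*Construction.* Define

$$H_t(i)=\{\omega:|T_{\omega i}|\ge1/L_t\},\qquad Z_0(j)=\{\omega:|T_{\omega j}|\ge L^{-1/2}\}.$$

Each $H_t(i)$ has at most $L_t^2$ rows, and for fixed $t$ each row lies in at most $L_t^2$ of these sets. Given the sets $Z_t(j)$, say that $j$ *touches* $i$ at level $t$ if $Z_t(j)\cap H_t(i)\ne\emptyset$. Write $i\sim_ti'$ if some column touches both $i$ and $i'$ at level $t$. Put

$$Z_{t+1}(j)=\bigcup_{i\,\sim_t\,j}H_t(i).$$

We claim that each $Z_t(j)$ has at most $L_t$ rows, and that each row lies in at most $L_t$ of the sets $Z_t(j)$. This holds for $t=0$. Suppose it holds for $t$. Then each column touches at most $L_t^3$ columns and is touched by at most $L_t^3$ columns. So the symmetric relation $\sim_t$ has degree at most $L_t^6$. Both quantities at level $t+1$ are thus at most $L_t^6L_t^2=L_{t+1}$.

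To form a member of $\mathcal F$, choose a column $i$. For each $0\le t<J$, choose at most $\beta$ columns $j$ that touch $i$ at level $t$. Set $T_i$ to zero on all the chosen sets $Z_t(j)$, and keep the result if it satisfies (a). The number of choices is at most

$$n\prod_{t<J}(L_t^3+1)^\beta\le n\prod_{t<J}L_t^{4\beta}\le nL_J^\beta .$$

*Choice of $Z$.* Fix $S$ and put $K_0=S$. Call $i\in S$ *crowded* at level $t$ if more than $\beta$ members of $K_t$ touch it at that level. Let $K_{t+1}$ be a maximal set of crowded columns such that no member of $K_t$ touches two of them at level $t$. Then

$$|K_{t+1}|\le|K_t|/(\beta+1).$$

Hence $K_J=\emptyset$ and $\sum_t|K_t|\le2k$.

By maximality, every column $i$ crowded at level $t$ satisfies $i\sim_tj$ for some $j\in K_{t+1}$, possibly $j=i$. Therefore

$$i\text{ is crowded at level }t\ \Longrightarrow\ H_t(i)\subseteq Z_{t+1}(j)\ \text{ for some }j\in K_{t+1}. \tag{8}$$

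Let $Z=\bigcup_{t<J}\bigcup_{j\in K_t}Z_t(j)$. It has at most $2kL_{J-1}\le kL_J$ rows.

*Choice of $\sigma_i$.* Fix $i\in S$. At each level $t$ where $i$ is not crowded, choose all members $j$ of $K_t$ that touch $i$. At the other levels choose nothing. Let $Z'\subseteq Z$ be the union of the chosen sets $Z_t(j)$, and let $\sigma_i$ be $T_i$ set to zero on $Z'$.

Take $\omega\in Z\setminus Z'$. Let $t$ be the *largest* level at which $\omega\in Z_t(j)$ for some $j\in K_t$. Suppose that $\omega\in H_t(i)$. Then $j$ touches $i$ at level $t$. Since $\omega\notin Z'$, the column $i$ must be crowded at that level. Now (8) contradicts the maximality of $t$. Hence $|T_{\omega i}|<1/L_t$.

At most $|K_t|L_t$ rows have largest level $t$, so

$$\|\sigma_i-(T_i)_{Z^c}\|_2^2\le\sum_{t<J}|K_t|\,L_t\cdot L_t^{-2}\le2k/L .$$

The entries of $\sigma_i$ on $Z\setminus Z'$ have magnitude below $1/L$. Its entries outside $Z$ have magnitude below $L^{-1/2}$, because $Z_0(i)\subseteq Z$. Thus $\sigma_i\in\mathcal F$. □

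### 3.5 Algorithm to Solve Eq. (1)

The parameters are integers $\beta\ge2$ and $J\ge1$ with

$$8^JJ\log\beta\le c_0\log n, \tag{9}$$

where $c_0>0$ is a sufficiently small constant depending on $q$. Set

$$k=\beta^J,\qquad L=k^{4/\kappa},\qquad h=\lceil k^{\kappa/8}\rceil,\qquad \xi=h^{-2/\gamma}.$$

Then $L\ge k^8$ and $h\le k$. Since $\kappa\le\gamma$, we also have $\xi\ge ck^{-1/4}$. Condition (9) gives $L_J\le n^{4c_0/\kappa}$. So for small $c_0$,

$$\theta\le L^{-\mu}\le k^{-\mu}\le h^{-\mu},\qquad kL_J\le\xi n/2. \tag{10}$$

**Algorithm 1** Robust metric learning with a global guarantee.

*Run the following for each scaling of $A$ from Section 3.1, and return the best recorded point.*

1. Compute $W_0$ by Lemma 3.2. Submit the candidates and reweight $B$ as in Lemma 3.3.
2. Compute $T$ by (7) and $\mathcal F$ by Lemma 3.4. Set $N=0$ and $Q=\emptyset$.
3. While $|Q|\le\xi n/2$:
   - Maximize $\langle\sigma,(Bw)_{Q^c}\rangle$ over $\sigma\in\mathcal F$ and $w\in\mathcal C$.
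   - If the value is less than $1/k$, end this trial.
   - Otherwise increase $N$ by one, let $w_N$ be the maximizing $w$, and set $Q=\{\omega:\sum_{a\le N}(Bw_a)_\omega^2\ge1/L\}$.
4. Submit $\sum_{a\le N}\epsilon_aw_a$ for all sign patterns.

**Lemma 3.5.** *Step 3 selects at most $16k^2n/L\le n$ vectors. If Step 4 is reached, then $\hat\lambda\ge ck$.*

*Proof.* Consider a round that selects $\sigma$ and $w$. Put $y=Bw$ and

$$\Delta=\sum_{\omega\notin Q}\min\{y_\omega^2,\,1/L\}.$$

Rows with $y_\omega^2<1/L$ contribute at most $\|\sigma\|_2\sqrt\Delta\le\sqrt\Delta$ to $\langle\sigma,y_{Q^c}\rangle$. There are at most $L\Delta$ other rows outside $Q$. By (6), they contribute at most $\|\sigma\|_\infty\sqrt{L\Delta}\,\|y\|_2\le\sqrt\Delta$. Hence $\Delta\ge1/(4k^2)$.

The potential

$$\sum_\omega\min\Big\{\sum_{a\le N}(Bw_a)_\omega^2,\ 2/L\Big\}$$

increases by at least $\Delta$ in this round and never exceeds $4n/L$. Thus $N\le16k^2n/L$.

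Suppose that Step 4 is reached, and let $w=\sum_a\epsilon_aw_a$. Applying Lemma 2.2 to each row in $Q$ gives

$$\mathbb Ef(w)\ge\tfrac16\,\xi nL^{-q/2}.$$

For the denominator, put $z_i=\big(\sum_a(Aw_a)_i^2\big)^{1/2}$. Since $\bar q\le2$ and $w_a\in\mathcal C$, we have $\|z\|_{\bar q}^{\bar q}\le\sum_a\|Aw_a\|_{\bar q}^{\bar q}\le N$. Note that $q/\bar q=q/2+\kappa\le1$. Lemmas 2.2 and 2.1(c) then give

$$\mathbb Eg(w)\le\|z\|_q^q\le n\,(N/n)^{q/\bar q}\le16\,nk^2L^{-q/2-\kappa}.$$

Lemmas 2.2 and 3.2, together with (10), give

$$g_0\,\mathbb E\|w\|_2^q\le Cn^\gamma\theta^qN^{q/2}\le Cnk^2L^{-q/2-\kappa}.$$

Taking expectations in (3), we conclude that $\hat\lambda\ge c\,\xi k^{-2}L^\kappa=c\,\xi k^2\ge ck$. □

## 4 2D Metric Learning

In the robust 2D objective of Anonymous (n.d.), the differences are matrices $S_i,D_j\in\mathbb R^{p\times m}$:

$$\max_{W\in St(p,r)}\frac{\sum_j\|W^TD_j\|_F^q}{\sum_i\|W^TS_i\|_F^q}. \tag{11}$$

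Replace each $S_i$ by the vectors $S_i\epsilon$, and each $D_j$ by the vectors $D_j\epsilon$, for all $O(m^2)$ sign patterns. Lemma 2.2 gives

$$\tfrac13\|W^TS_i\|_F^q\le\mathbb E\|W^TS_i\epsilon\|_2^q\le\|W^TS_i\|_F^q,$$

and the same holds for $D_j$. We obtain an instance of (1) in dimension $p$. Any $\alpha$-approximation for it is a $9\alpha$-approximation for (11). The guarantee therefore depends only on the number of rows of an image.

## 5 Kernel Version Metric Learning

For the robust kernel objective, replace $a_i$ and $b_j$ in (1) by feature vectors $\Phi(a_i)$ and $\Phi(b_j)$. As in Anonymous (n.d.), the columns of $W$ lie in the span of these vectors, and we assume that the denominator is positive on all such frames.

An eigenvalue decomposition of the kernel matrix gives the coordinates of the feature vectors in an orthonormal basis of their span. This is an instance of (1) with $n=\max\{s,d\}$. No estimate in Section 3 depends on the ambient dimension, so Algorithm 1 applies unchanged.

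## 6 Approximation Analysis

We first state the guarantee in terms of the number of links.

**Theorem 6.1.** *Fix $0<q<2$. Suppose that $A$ and $B$ have at most $n$ rows each, that $g>0$ on $St(p,r)$, and that $\beta,J$ satisfy (9). Then Algorithm 1 deterministically returns an $\alpha$-approximation to (1) with*

$$\alpha\le C\,n^{1-q/2}\,\beta^{-\kappa^2J/8}.$$

*Its running time is $\exp(C\beta\,8^JJ\log\beta)$ times a polynomial in the input size.*

*Proof.* Each round solves at most $nL_J^\beta$ convex programs, and Lemma 3.5 bounds the number of rounds. This gives the running time.

If $k$ is below a constant depending on $q$, the claim follows from Lemma 3.3 and (6). We therefore assume that $k$ is large.

If $f(W^*)\le4n^\gamma h^{-\kappa}$, then $\lambda^*\le16n^\gamma k^{-\kappa^2/8}$. The claim then follows from $\hat\lambda\ge c$. So suppose that

$$f(W^*)>4n^\gamma h^{-\kappa}.$$

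We will show that Step 4 is reached. Lemma 3.5 and (6) then give $\lambda^*/\hat\lambda\le Cn^\gamma/k$, which suffices.

*A spread direction.* Take $[W_1,W_2]$ from Lemma 3.1. By (4) and (10), $\|BW_2\|_F\le h^{-\mu}$. Since $B$ now has at most $2n$ rows, $f(W_2)\le2n^\gamma h^{-\kappa}$. Hence $f(W_1)\ge2n^\gamma h^{-\kappa}$, and some column $w^*\in\mathcal C$ of $W_1$ satisfies

$$f(w^*)\ge2n^\gamma h^{-1-\kappa}\ge2n^\gamma h^{-2}.$$

Put $y=Bw^*$, so that $\|y\|_2\le1$. For any set $V$ of at most $\xi n$ rows, Hölder's inequality gives $\|y_V\|_q^q\le(\xi n)^\gamma=n^\gamma h^{-2}$. Therefore

$$n^\gamma h^{-2}\le\|y_{V^c}\|_q^q\le2n^\gamma\|y_{V^c}\|_2^q .$$

In other words,

$$\|y_{V^c}\|_2\ge\rho:=(2h^2)^{-1/q}\qquad\text{whenever }|V|\le\xi n. \tag{12}$$

We have $\rho\ge ck^{-\mu/4}$ and $\mu\le1/2$. As $k$ is large, it follows that

$$\rho\ge4k^{-\mu},\qquad\rho^2\ge4k^{-1/2}. \tag{13}$$

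*A sparse representation.* Let $x=Aw^*$, and let $S$ index its $k$ entries of largest magnitude. By (7), Lemma 2.1(d), (10) and (13),

$$y=\sum_{i\in S}x_iT_i+e,\qquad\sum_{i\in S}|x_i|\le\sqrt k,\qquad\|e\|_2\le k^{-\mu}+\theta\le\rho/2 .$$

Let $Z$ and $\sigma_i$ be given by Lemma 3.4 for this $S$.

*A successful test.* Consider any round of Step 3. By (10) and the loop condition, $|Q\cup Z|\le\xi n$. So $u=y_{(Q\cup Z)^c}$ has norm at least $\rho$ by (12). We have

$$\|u\|_2^2=\langle u,y\rangle=\sum_{i\in S}x_i\langle u,T_i\rangle+\langle u,e\rangle,$$

and $|\langle u,e\rangle|\le\|u\|_2^2/2$. Hence some $i\in S$ satisfies

$$|\langle u,T_i\rangle|\ge\frac{\rho^2}{2\sqrt k}\ge\frac2k .$$

Now $\langle u,T_i\rangle=\langle(T_i)_{Z^c},y_{Q^c}\rangle$. Lemma 3.4(b) and $L\ge k^8$ therefore give

$$|\langle\sigma_i,y_{Q^c}\rangle|\ge\frac2k-\sqrt{\frac{2k}L}\ge\frac1k .$$

Both $w^*$ and $-w^*$ lie in $\mathcal C$, so the maximum in Step 3 is at least $1/k$. The trial never ends early, and by Lemma 3.5 it reaches Step 4. □

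Row sampling turns this into a guarantee in terms of the dimension.

**Theorem 6.2.** *For every rational $0<q<2$ there are constants $c,\varepsilon_0>0$ with the following property. Let $1\le r\le p$, let the numbers of links be arbitrary, and suppose that $g>0$ on $St(p,r)$.*

*(a) For $p$ sufficiently large in terms of $q$, a randomized polynomial-time algorithm approximates (1) within*

$$\frac{p^{1-q/2}}{(\log p)^{c\log\log p}} .$$

*(b) For $0<\varepsilon\le\varepsilon_0$ and $p$ sufficiently large in terms of $q$ and $\varepsilon$, a randomized algorithm approximates (1) within*

$$p^{1-q/2-c\varepsilon\log(1/\varepsilon)}$$

*in time $2^{p^\varepsilon}$ times a polynomial in the input size.*

*Both algorithms succeed with probability at least $0.98$.*

*Proof.* Apply Theorem 2.3 to $A$ and to $B$. This changes every ratio by a factor of at most four. It leaves at most $n$ rows in each matrix, where we may take $p\le n\le Cp(\log p)^C$. Whenever $8^JJ\log\beta\le c_0\log p$, Theorem 6.1 gives the factor

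$$C\,p^{1-q/2}(\log p)^C\,\beta^{-\kappa^2J/8}. \tag{14}$$

For (a), take $\beta=\lceil(\log p)^{1/3}\rceil$ and $J=\lfloor\frac19\log_2\log p\rfloor$. Then

$$\beta\,8^JJ\log\beta=O\big((\log p)^{2/3}(\log\log p)^2\big)=o(\log p).$$

So the parameters are admissible and the running time is polynomial. Moreover, $\beta^{\kappa^2J/8}\ge(\log p)^{c\log\log p}$. After decreasing $c$, this absorbs the factor $C(\log p)^C$ in (14).

For (b), take $\beta=\lceil p^{\varepsilon/2}\rceil$ and $J=\lfloor\frac14\log_2(c_0/\varepsilon)\rfloor$. For small $\varepsilon_0$, we have $J\ge1$ and $J\ge c\log(1/\varepsilon)$. For large $p$,

$$8^JJ\log\beta\le16^J\varepsilon\log p\le c_0\log p.$$

The extra running time is $\exp(Cp^{\varepsilon/2}\log p)\le2^{p^\varepsilon}$, and (14) gives the stated factor. □

**Corollary 6.3.** *Fix $0<q<2$ and assume that the denominators do not vanish.*

*(a) Theorem 6.2 holds for the 2D objective (11), for every image width $m$.*

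*(b) For sufficiently large $n=\max\{s,d\}$, the kernel objective of Section 5 can be approximated within $n^{1-q/2}/(\log n)^{c\log\log n}$ in deterministic polynomial time.*

*(c) Let $\mathcal Z_A,\mathcal Z_B\subset\mathbb R^p$ be origin-symmetric zonotopes given by their generators, with $\mathcal Z_A$ full-dimensional. For sufficiently large $p$, the least $\lambda\ge0$ with $\mathcal Z_B\subseteq\lambda\mathcal Z_A$ can be approximated within $\sqrt p/(\log p)^{c\log\log p}$ in randomized polynomial time.*

*Proof.* Part (a) follows from Section 4 after decreasing $c$. Part (b) is Theorem 6.1 with the parameters of Theorem 6.2(a), taken with $n$ in place of $p$. Part (c) is the case $q=r=1$ of Theorem 6.2(a). □

## 7 Conclusion

For every fixed $0<q<2$ and every rank, the $\ell_{2,q}$ metric learning objective with a nonvanishing denominator can be approximated in randomized polynomial time within a factor that beats $p^{1-q/2}$ by more than any power of $\log p$. In particular, the oracle lower bound for zonotope containment fails for explicit inputs, even up to polylogarithmic factors.

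The results are asymptotic, the constant $c$ is small, and we make no claim about practical performance. Whether the exponent $1-q/2$ can be lowered in polynomial time remains open. The present argument is limited by the growth $L_{t+1}=L_t^8$ in Lemma 3.4, which permits only $O(\log\log p)$ levels.

## References

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7, 1986.

Anonymous. Robust semi-supervised metric learning meets with high dimensionality. Manuscript under review, n.d.

V. Bhattiprolu. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531, 2026.

M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

L. Demanet and P. Hand. Scaling law for recovering the sparsest element in a subspace. *Information and Inference*, 3, 2014.

A. Deshpande, M. Tulsiani, and N. K. Vishnoi. Algorithms and hardness for subspace approximation. In *SODA*, 2011.

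F. Eisenbrand, T. Rothvoss, M. Russo, and R. Skorupinski. Optimal zonotope containment via adaptive Gaussian sampling. arXiv:2605.04183, 2026.

M. Elkin and D. Peleg. $(1+\epsilon,\beta)$-spanner constructions for general graphs. *SIAM Journal on Computing*, 33, 2004.

S. B. Hopkins and S. Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303, 2026.

S. Khot and A. Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM Journal on Computing*, 38, 2008.

D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

K. Liu, L. Brand, H. Wang, and F. Nie. Learning robust distance metric with side information via ratio minimization of orthogonally constrained $\ell_{2,1}$-norm distances. In *IJCAI*, 2019.

B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque*, 11, 1974.

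C. Musco, C. Musco, D. P. Woodruff, and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. In *FOCS*, 2022.

Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9, 1998.

T. T. Ngo, M. Bellalij, and Y. Saad. The trace ratio optimization problem. *SIAM Review*, 54, 2012.

F. Nie, H. Wang, Z. Wang, and H. Huang. Robust linear discriminant analysis using ratio minimization of $L_{1,2}$-norms. arXiv:1907.00211, 2019.

D. A. Spielman, H. Wang, and J. Wright. Exact recovery of sparsely-used dictionaries. In *COLT*, 2012.

K. Varadarajan, S. Venkatesh, Y. Ye, and J. Zhang. Approximating the radii of point sets. *SIAM Journal on Computing*, 36, 2007.

H. Wang, F. Nie, and H. Huang. Robust distance metric learning via simultaneous $\ell_1$-norm minimization and maximization. In *ICML*, 2014.

S. Xiang, F. Nie, and C. Zhang. Learning a Mahalanobis distance metric for data clustering and classification. *Pattern Recognition*, 41, 2008.

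E. P. Xing, A. Y. Ng, M. I. Jordan, and S. Russell. Distance metric learning with application to clustering with side-information. In *Advances in Neural Information Processing Systems*, 2003.
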